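# Learnability with Partial Labels from an Unknown Process: The Critical Order of Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial labels learning (PLL), each training instance comes with a bag of candidate labels. A known bag generation process can be inverted under a rank condition. For an unknown, instance-dependent process, consistency results typically require the most frequent label in the bags to be the most probable one. We show that this alignment can be dropped, and we determine how complex the unknown process may be. Suppose there are $c$ labels, and the wrong labels enter the bag with interactions of order at most $r$. There is a phase transition at
$$r=\frac c2-(1+o(1))\sqrt{\frac{c\ln c}{2}}.$$
Below it, for almost every process, the bags determine every label distribution, and an adaptive nearest-neighbor rule is Bayes consistent. Above it, for almost every process, they can fail to determine even the most probable label. The proof also shows that mixtures of high-order binary log-linear models are generically identifiable up to a $1-o(1)$ fraction of the parameter-counting bound.

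## 1 Introduction

In PLL, a classifier is trained on bags of labels that hide the true label among wrong ones (Cour et al., 2011; Liu and Dietterich, 2014). The process that generates the bags is rarely known, and it may change from one instance to the next. The basic question is when the Bayes rule can still be recovered.

Errandonea, Mazuelas, Lozano and Dasgupta (2026) answered this question for a *known* process: the label-conditional bag distributions must be linearly independent. For an unknown process they adopted the label-aligned condition of Cour et al. (2011). They showed that it contains most earlier assumptions, and they proved their PL A-$k$NN algorithm consistent under it. They also gave a two-label counterexample for the standard model in which wrong labels are added independently (Wen et al., 2021): when labels are stochastic, no algorithm is consistent throughout that model.

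Learning thus appears to require either knowledge of the process or alignment. We show that a limit on the complexity of the process can replace both, and that the limit is very weak. Our contributions are as follows.

- We locate the critical order of interactions for learning from an unknown process. In terms of the number of parameters, the positive and negative results differ by a factor $2+o(1)$. The positive result holds for all label distributions at once.
- For independently added labels, we show that the failure seen with two labels is typical for $c\le4$, but is confined to a null set of processes for $c\ge6$.
- We give a nearest-neighbor algorithm that is consistent below the threshold, with query-specific rates. It uses one bag per instance and no smoothness in the instance.

The closest earlier techniques concern mixture models. Generic identifiability is known for mixtures of product distributions (Allman et al., 2009; Bocci and Chiantini, 2013) and for several conditionally independent partial labelers (Yu et al., 2022). Our processes need not satisfy any conditional independence.

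For mixtures with interactions, Montúfar and Morton (2017) computed dimensions by packing Hamming balls, following Draisma (2008). By the Plotkin bound, such packings stop near order $c/4$, where the number of parameters is an exponentially small fraction of $2^c$. Massarenti and Mella (2024) convert dimension statements into identifiability, but only for generic mixture weights. Our two main steps are a packing argument that reaches the counting bound, and a passage from generic weights to all weights.

## 2 Learnability with an unknown bag generation process

### 2.1 Preliminaries

Let $\mathcal X$ be a finite-dimensional normed space, and let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A bag is identified with its indicator vector $s\in\{0,1\}^c$. Triples $(x,y,s)$ are drawn i.i.d. from $P$, and the learner observes only $(x,s)$. We write $\mathcal R(h)$ for the error probability of a classifier $h$ and $\mathcal R^*$ for the Bayes risk.

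**Definition 2.1.** Let $1\le r\le c-1$. A *process of order $r$* has the form
$$P_\theta(s|y)=\frac{s_y\,e^{\theta_y(s)}}{Z_y(\theta)}.$$
Here $\theta_y$ is a multilinear polynomial of degree at most $r$ in $(s_j)_{j\ne y}$ with no constant term, and $Z_y$ normalizes. The Euclidean space of all $\theta=(\theta_1,\dots,\theta_c)$ is $\Theta_r$.

Order 1 adds wrong labels independently, with label-dependent probabilities. Order 2 allows an arbitrary Ising model for each true label. Order $c-1$ allows every process that is positive exactly on the bags containing the true label. The parameter $\theta(x)$ may be any measurable function of the instance.

A label distribution $Q$ and a process $\theta$ produce the bag distribution $p_{\theta,Q}=\sum_yQ(y)P_\theta(\cdot|y)$. The total number of entries of $\theta$ and $Q$ is
$$N=c\,D(c-1,r),\qquad\text{where}\quad D(d,a)=\sum_{0\le i\le a}\binom di .$$

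### 2.2 The critical order

Errandonea et al. (2026) define reconstructibility by comparing two label distributions under the same process. When the process is unknown, the competing explanation may change it too.

**Definition 2.2.** A process $\theta\in\Theta_r$ is *blindly reconstructible* if, for all label distributions $Q,Q'$ and all $\theta'\in\Theta_r$,
$$p_{\theta,Q}=p_{\theta',Q'}\quad\Longrightarrow\quad\arg\max Q=\arg\max Q'.$$

The following theorem is our main result.

**Theorem 2.3 (Critical order).**

(a) For every $\varepsilon\in(0,1)$ there is $c_0$ such that the following holds. If $c\ge c_0$ and $N\le(1-\varepsilon)2^{c-1}$, then almost every $\theta\in\Theta_r$ is blindly reconstructible. In fact, for almost every $\theta$,
$$p_{\theta,Q}=p_{\theta',Q'}\ \Longrightarrow\ Q=Q'\qquad\text{for all }Q,Q',\theta'.\tag{1}$$

(b) If $N\ge2^c$, then almost every $\theta\in\Theta_r$ fails to be blindly reconstructible. Moreover, let $O\subseteq\Theta_r$ be any nonempty open set and $E$ any null set. There are $\theta,\theta'\in O\setminus E$ and $Q,Q'$ such that $p_{\theta,Q}=p_{\theta',Q'}$ and the sets $\arg\max Q$ and $\arg\max Q'$ are disjoint.

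**Proof.** See Appendices A.3 and A.4. $\square$

By the normal approximation to the binomial distribution, both bounds on $N$ are reached at $r=c/2-(1+o(1))\sqrt{(c\ln c)/2}$. Learning therefore survives arbitrarily strong interactions among nearly half of the labels at a time.

The exceptional set in (a) does not depend on $Q$. This matters because label distributions are often degenerate, with zeros or ties. Part (b) rules out a consistent algorithm even on a single instance, and even after any null set of processes is discarded.

The next result covers specific numbers of labels.

**Theorem 2.4 (Explicit ranges).** Almost every $\theta\in\Theta_r$ satisfies (1) in each of these cases:

(i) $r=1$ and $c\ge6$;

(ii) $(c-1)D(d,2r+4)<2^d$, where $d=c-\lfloor\log_2c\rfloor-1$.

**Proof.** See Appendices A.3 and A.5. $\square$

For $r=1$ we have $N=c^2$, so Theorem 2.3(b) applies to $c=2,3,4$. For $c=100$, case (ii) includes every $r\le13$.

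For ordinary mixtures, the proof of Theorem 2.3 gives an asymptotically exact bound.

**Theorem 2.5 (Mixtures).** For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds. Let $r\ge1$, $d\ge d_0$, $d_0\le K\le d^2$, and
$$K\,D(d,r)\le(1-\varepsilon)2^d.$$
Consider mixtures of $K$ distributions on $\{0,1\}^d$ whose logarithms have degree at most $r$. For almost every choice of parameters, the mixture determines its components and weights up to permutation.

**Proof.** See Appendix A.3. $\square$

A dimension count shows that the conclusion fails when $KD(d,r)>2^d$. The case $K=d=c$ describes noisy bags, which may omit the true label. There the permutation is fixed by requiring each label to be the most frequent one in its own bags.

### 2.3 Relation with the label-aligned condition

The label-aligned condition states that $\arg\max_yP(y\in s|x)=\arg\max_yP(y|x)$. Almost no process guarantees it.

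**Proposition 2.6.** For almost every $\theta\in\Theta_r$, there is a nonempty open set of label distributions for which no most frequent label in the bags is a most probable label.

**Proof.** Take $Q$ uniform. The difference $P(1\in s)-P(2\in s)$ is analytic in $\theta$. It is positive when label 1 is nearly always added and label 2 nearly never, so it vanishes only on a null set. Outside that set, some label $j$ has less than maximal frequency. This remains true for nearly uniform $Q$ whose unique mode is $j$. $\square$

Zhu et al. (2024) prove a related rigidity statement for label noise. By Proposition 2.6, counting labels cannot realize Theorem 2.3(a). The next section uses the co-occurrences in the bags.

## 3 The PL B-$k$NN algorithm

PL B-$k$NN, for "blind", keeps the elimination scheme of PL A-$k$NN, which builds on Balsubramani et al. (2019). It replaces label frequencies by distances to the model. Given $r$ and a bound $\Lambda$ on the coefficients, define
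$$\rho_y(p)=\min\big\{\|p-p_{\theta,Q}\|_\infty:\ \theta\in\Theta_r,\ \|\theta\|_\infty\le\Lambda,\ y\in\arg\max Q\big\}.$$
The minimum is over a compact set, and $\rho_y$ is 1-Lipschitz.

**Algorithm 1 (PL B-$k$NN).** *Inputs:* an instance $x$, $n$ training examples, and a confidence parameter $\delta\in(0,1)$.

1. Set $\hat s=\mathcal Y$ and $k_0=1000(\log(8n)+\log(4/\delta))$.
2. Visit the closed balls centered at $x$ that pass through training instances, in order of increasing radius. Let the current ball contain $k$ examples, with empirical bag distribution $\hat p$. Remove from $\hat s$ every $y$ such that
$$\rho_y(\hat p)>\min_{j\in\hat s}\rho_j(\hat p)+2\sqrt{k_0/k}.$$
3. Output the smallest label in $\hat s$.

### 3.1 Consistency of PL B-$k$NN

**Theorem 3.1 (Consistency).** Suppose that for $P$-almost every $x$, the process $\theta(x)\in\Theta_r$ is blindly reconstructible and $\|\theta(x)\|_\infty\le\Lambda$. Let $h_n$ be the classifier of Algorithm 1 with $\delta=n^{-2}$. Then $\mathcal R(h_n)\to\mathcal R^*$ almost surely.

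**Proof.** See Appendix A.6. $\square$

In the ranges of Theorems 2.3(a) and 2.4, this hypothesis holds after an arbitrarily small perturbation. Fix the distribution of $x$ and any measurable $\theta(\cdot)$ bounded by $\Lambda-1$. By Fubini's theorem, for almost every $\xi$ with $\|\xi\|_\infty\le1$, the process $\theta(\cdot)+\xi$ satisfies the hypothesis. The algorithm is then consistent for every choice of $P(y|x)$.

### 3.2 Rates of convergence

Write $p_x=P(s|x)$. Let $\gamma(x)$ be the minimum of $\rho_y(p_x)$ over the labels that are not most probable at $x$. Call a ball $B$ centered at $x$ *stable* if
$$\|P(\cdot|B')-p_x\|_\infty\le\gamma(x)/4$$
for every concentric ball $B'\subseteq B$ of positive mass. The *advantage* of $x$ is
$$\mathrm{adv}(x)=\gamma(x)^2\sup\{P(B):B\text{ stable}\}.$$
The supremum of the empty set is 0, and we set $\mathrm{adv}(x)=1$ if all labels are equally probable.

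**Theorem 3.2 (Query-specific convergence).** Under the assumptions on $P$ in Theorem 3.1, almost every $x$ has $\mathrm{adv}(x)>0$ and satisfies the following. If $n\ge256k_0/\mathrm{adv}(x)$, then Algorithm 1 returns a most probable label of $x$ with probability at least $1-2\delta$.

**Proof.** See Appendix A.6. $\square$

## 4 Conclusion

For typical processes, learnability from partial labels is governed by a parameter count. Neither alignment nor knowledge of the process is needed until the model has nearly as many parameters as there are bags.

### Limitations

The factor two between the parts of Theorem 2.3 remains, and the case $r=1$, $c=5$ is not decided. The algorithm needs $r$ and $\Lambda$. We make no claim that its running time or sample size is polynomial in $c$.

The exceptional set contains some natural processes. Under uniform flipping with $Q(1)=Q(2)=1/2$, for example, the two flipping probabilities between labels 1 and 2 can be traded against $Q$. Our guarantees therefore complement those of PL A-$k$NN and do not contain them.

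## A Theorems, Lemmas, and Proofs

### A.1 Notation and known results

Let $\Omega_d=\{0,1\}^d$. Let $V(d,a)$ be the space of real multilinear polynomials of degree at most $a$ on $\Omega_d$, with $V(d,a)=\{0\}$ for $a<0$. Its dimension is $D(d,a)$. Put $\varphi_d(a)=2^{-d}D(d,a)$, so that
$$\varphi_d(a)+\varphi_d(d-a-1)=1,\qquad \varphi_{d-j}(a)\le\varphi_d(a+j).$$
We use four standard facts.

**(F1)** Hoeffding's inequality: $\varphi_d(a)\le e^{-2z^2/d}$ if $z\ge0$ and $a\le d/2-z$.

**(F2)** The quantity $\varphi_d(a)$ is $1+o(1)$ times the standard normal tail at $z=(d-2a)/\sqrt d$, uniformly for $0\le z\le O(\sqrt{\log d})$ (Feller, 1968, Chapter VII). Consequently, for fixed $\varepsilon$, large $K$ and $d$ with $K\le d^2$, and $j=O(\log d)$,
$$K\varphi_d(a)\le1-\varepsilon\quad\Longrightarrow\quad K\varphi_d(a+j)\le1-\varepsilon/2.\tag{2}$$
To see this, take the largest such $a$. Its $z$ is $O(\sqrt{\log d})$ by (F1), and the shift changes the tail by a factor $1+o(1)$.

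**(F3)** A matrix that depends analytically on a Euclidean parameter has maximal rank outside a closed null set.

**(F4)** If the projection of a semialgebraic set has positive measure, then the set contains the graph of a smooth map defined on a nonempty open subset of that projection (Bochnak et al., 1998). All sets to which we apply this are semialgebraic in the label probabilities and the exponentials of the polynomial coefficients.

### A.2 Independence of the tangent spaces

A tuple of integers $(a_y)_y$ is *$(d,r)$-free* if there are $\theta_y\in V(d,r)$ for which the sum of subspaces
$$\sum_y e^{\theta_y}V(d,a_y)$$
is direct. By (F3), almost every choice of the $\theta_y$ then works. Lowering entries preserves freeness. A tuple with at most one nonnegative entry is always free.

**Proposition A.1.** Let $r\ge1$. The $K$-tuple $(r+2,\dots,r+2)$ is $(d,r)$-free in each of these cases:

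(i) $(K-1)D(d,2r+4)<2^d$;

(ii) $K\varphi_d(r)\le1-\varepsilon$, $K\le d^2$, and both $K$ and $d$ are sufficiently large in terms of $\varepsilon$.

The proof needs four lemmas. The first removes a block of coordinates at a cost in degree. It is a blockwise version of the large-parameter limit of Draisma (2008). Its use below resembles Berlekamp's (1964) volume argument for coding with feedback.

For a function $\omega$ on $\Omega_m$, the *predecessors* of $s$ are the points $s'$ with $\omega(s')<\omega(s)$. The *level* of $s$ is the least degree of a nonzero polynomial that vanishes on all its predecessors.

**Lemma A.2.** Let $\omega_y\in V(m,r)$ have level functions $\ell_y$. If $(a_y-\ell_y(s))_y$ is $(d-m,r)$-free for every $s\in\Omega_m$, then $(a_y)_y$ is $(d,r)$-free.

**Proof.** Adding a small generic linear function makes each $\omega_y$ injective and can only raise levels. Choose $\theta_y\in V(d-m,r)$ that work for all $2^m$ tuples at once. Write points of $\Omega_d$ as $(s,v)\in\Omega_m\times\Omega_{d-m}$.

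For nonzero $f\in V(d,a_y)$, let $s_f$ be the $\omega_y$-smallest point with $f(s_f,\cdot)\ne0$. Gaussian elimination gives a basis of $V(d,a_y)$ in which elements with the same $s_f$ have linearly independent slices $f(s_f,\cdot)$.

Write $f=\sum_Aq_A(s)v^A$, where $\deg q_A\le a_y-|A|$. Every $q_A$ vanishes on the predecessors of $s_f$. Hence $q_A=0$ unless $|A|\le a_y-\ell_y(s_f)$, and so
$$f(s_f,\cdot)\in V(d-m,\,a_y-\ell_y(s_f)).$$
As $\tau\to\infty$,
$$e^{\tau\omega_y(s_f)}\,e^{\theta_y(v)-\tau\omega_y(s)}f(s,v)\longrightarrow\mathbb I\{s=s_f\}\,e^{\theta_y(v)}f(s_f,v).$$
By hypothesis, these limits are linearly independent as $y$ and the basis element $f$ vary. Thus the polynomials $\theta_y-\tau\omega_y$ give a direct sum for large $\tau$. $\square$

Identify $\Omega_m$ with the field $\mathbb F_{2^m}$ by an $\mathbb F_2$-linear bijection. Fix a primitive element $\alpha$ and put $M=2^m-1$. We name the point $\alpha^i$ by the integer $i\in[0,M)$, and we write $\star$ for the zero of the field.

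A *progression* is a set $\{b+gi:0\le i<L\}\subseteq[0,M)$ in which $g$ is a power of two, possibly 1. An ordered partition of $\Omega_m$ is *admissible* if it has at most $3m$ classes and each class is a progression, the complement of a progression, or the difference of two nested progressions.

Part (a) of the next lemma is the BCH argument used by Carlet and Feng (2008).

**Lemma A.3.**

(a) No nonzero element of $V(m,a)$ vanishes on a progression of length at least $D(m,a)$.

(b) Let $m$ be large and $r\ge0.9m$. For every admissible partition there is $\omega\in V(m,r)$ such that $\omega(s')<\omega(s)$ whenever $s'$ is in an earlier class than $s$.

**Proof.** (a) We have $a<m$ because $D(m,a)\le M$. It suffices to show that the monomials of degree at most $a$ are independent on the progression modulo 2.

As a function of $z\in\mathbb F_{2^m}$, each coordinate is a linear combination of the powers $z^{2^j}$. So a combination of these monomials equals $\sum_e\beta_ez^e$, where $e$ ranges over the $D(m,a)$ integers in $[0,M)$ with at most $a$ binary ones. Vanishing at the points $z=\alpha^{b+gi}$ is a Vandermonde system with nodes $\alpha^{ge}$. The nodes are distinct because $\gcd(g,M)=1$. Hence the function is zero, and the combination is trivial.

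(b) Let $I$ be a progression of length $L$, and let $\chi$ be a nonconstant Fourier character of $\Omega_m$. Then $\chi$ is an additive character of the field. Expand the indicator of $[0,L)$ in the characters of $\mathbb Z_M$. The coefficients have total modulus at most $1+\sum_{1\le j<M/2}1/j\le m$. Since $\alpha^g$ is primitive, each term contributes a Gauss sum, of modulus at most $2^{m/2}$. Therefore
$$\Big|\sum_{s\in I}\chi(s)\Big|\le m2^{m/2}.$$
At most $D(m,\lfloor0.1m\rfloor)\le2^{0.47m}$ characters have degree greater than $r$. Deleting them changes the indicator of $I$ by at most $m2^{-0.03m}$ at every point.

The function that gives the index of a point's class is a constant plus a combination of such indicators, with coefficients of total modulus $O(m^2)$. For large $m$, it is therefore uniformly within $1/3$ of an element of $V(m,r)$. $\square$

**Lemma A.4.** If $m$ is large, $r\ge0.9m$, and $\sum_y\varphi_m(a_y)<1$, then $(a_y)_y$ is $(m,r)$-free.

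**Proof.** Choose disjoint intervals $I_y\subseteq[0,M)$ of lengths $D(m,a_y)$. By Lemma A.3(b), some $\omega_y\in V(m,r)$ places $I_y$ before its complement. By Lemma A.3(a), $\ell_y(s)>a_y$ for $s\notin I_y$. So at each $s$, at most one of the numbers $a_y-\ell_y(s)$ is nonnegative. Apply Lemma A.2 with $d=m$. $\square$

We next construct orders in which a very low level for one index forces a very high level for all the others. Index the components by $y=0,\dots,K-1$, and let $g$ be the power of two with $K\le g<2K$. Write $D_a=D(m,a)$ and $e(i)=\min\{a:i<D_a\}$.

Suppose that $a_0\ge0$ satisfies $g\varphi_m(a_0)<1/2$, and put $t=\lceil m/2\rceil-a_0$. Then
$$D_{a+t}>gD_a\qquad\text{for }0\le a\le a_0.\tag{3}$$
For $a=a_0$, this holds because $D_{\lceil m/2\rceil}\ge2^{m-1}$. It follows for smaller $a$ because the partial sums of a log-concave sequence are log-concave.

Let $Z=[0,gD_{a_0})$. A point $s\in Z$ has *depth* $e(\lfloor s/g\rfloor)$, and it is *owned* by $y$ if $s\equiv y\pmod g$. Fix integers $b_y\in[gD_{a_0},M)$.

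**Lemma A.5.** If $m$ is large and $r\ge0.9m$, there are $\omega_y\in V(m,r)$ whose levels satisfy the following.

- **(L1)** If $s\in Z$ has depth $a$ and is owned by $y$, then $\ell_y(s)\ge a$.
- **(L2)** If $s\in Z$ has depth $a$ and is not owned by $y$, then $\ell_y(s)\ge m-a-t$.
- **(L3)** If $s\notin Z$, then $\ell_y(s)>a_0$.
- **(L4)** If $s\in[b_y,M)$, then $\ell_y(s)\ge e(s-b_y)$.
- **(L5)** If $s\notin Z\cup[b_y,M)$ and $D_a\le M-b_y$, then $\ell_y(s)>a$.

**Proof.** Apply Lemma A.3(b) to the following admissible partition:

1. the points of $Z$ owned by $y$, in classes of increasing depth;
2. the points $s\in[b_y,M)$, in classes of increasing $e(s-b_y)$;
3. the interval $[gD_{a_0},b_y)$;
4. the remaining points of $Z$, in classes of decreasing depth;
5. the point $\star$.

In the five situations (L1)–(L5), the predecessors of $s$ contain, respectively,
$$\{y+gi:i<D_{a-1}\},\quad[gD_a,M),\quad\{y+gi:i<D_{a_0}\},\quad[b_y,b_y+D_{e(s-b_y)-1}),\quad[b_y,M).$$
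By (3), the second set has at least $2^m-D_{a+t}=D_{m-a-t-1}$ elements. All five claims now follow from Lemma A.3(a). $\square$

**Proof of Proposition A.1.** Put $R=r+2$.

Part (i) is the ball-packing argument. Greedily choose $K$ centers at pairwise Hamming distance greater than $2R$. Let $\omega_y$ be the distance to the $y$th center, which has degree 1. No nonzero polynomial of degree at most $a$ vanishes on a Hamming ball of radius $a$, since the evaluation matrix is triangular after recentering. Hence $\ell_y\ge\omega_y$. At each point, at most one $R-\ell_y$ is nonnegative, so Lemma A.2 applies.

For (ii) we distinguish three ranges.

**Range 1: $r<d/5$.** By (F1), condition (i) holds for large $d$.

**Range 2: $d/5\le r\le0.48d$.** Split the coordinates into five blocks of nearly equal size. In a block of size $m\le r$, apply Lemma A.5 with $a_0=\lfloor0.49m\rfloor$ and any $b_y$. This choice of $a_0$ is allowed by (F1), and $t\le0.01m+2$.

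For $y\ne y'$ and every $s$ in the block, we claim that $\ell_y(s)+\ell_{y'}(s)\ge0.98m$. Outside $Z$, this follows from (L3). At a point of depth $a$ in $Z$, at least one of the two indices is not the owner, and $m-a-t\ge\lfloor m/2\rfloor\ge a$. So (L1) and (L2) bound the sum from below by $m-t\ge0.98m$.

Over the five blocks, any two indices thus lose a total degree of at least $0.98d>2R$. At most one of them retains a nonnegative degree. Five applications of Lemma A.2 finish this range.

**Range 3: $r>0.48d$.** Put $m=\lfloor d/2\rfloor$, so that $r\ge0.9m$. It suffices to prove $(2m,r)$-freeness, since an extra coordinate is handled by Lemma A.2 with $\omega_y=0$. By (2), after halving $\varepsilon$, we have $K\varphi_{2m}(R)\le1-\varepsilon$.

Let $\lambda=\sqrt{m\ln K}$ and $h=m-R$. We have $h\ge0.95\lambda$, since otherwise (F2) gives $\varphi_{2m}(R)\ge K^{-0.91}$. Also, (F1) reads
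$$\varphi_m(a)\le K^{-2\beta^2}\qquad\text{for }\beta\ge0,\ a\le m/2-\beta\lambda.\tag{4}$$
Apply Lemma A.5 with
$$a_0=\lfloor m/2-0.8\lambda\rfloor,\qquad L=\big\lfloor(1-\varepsilon/2)2^m/K\big\rfloor,\qquad b_y=gD_{a_0}+yL.$$
For large $K$ and $m$, these choices satisfy
$$g\varphi_m(a_0)\le2K^{-0.28}<\tfrac12,\qquad t\le0.8\lambda+2\le h-1,\qquad M-b_y\ge\varepsilon2^m/3.$$
By Lemmas A.2 and A.4, it remains to show that
$$\sum_y\varphi_m(R-\ell_y(s))<1\qquad\text{for every }s\in\Omega_m.\tag{5}$$

Suppose first that $s\in Z$ has depth $a$. By (L1), its owner, if there is one, contributes at most
$$\varphi_m(m-h-a)=1-\varphi_m(a+h-1).$$
By (L2), every other index contributes at most $\varphi_m(a+t-h)\le\varphi_m(a)$. By (3), their total is at most
$$g\varphi_m(a)<\varphi_m(a+t)\le\varphi_m(a+h-1).$$
This proves (5) on $Z$.

Now let $s\notin Z$. Consider first the indices with $s\notin[b_y,M)$. Since $K^{-0.02}\le\varepsilon/3$, (4) and (L5) give $\ell_y(s)>m/2-0.1\lambda$. Thus $R-\ell_y(s)<m/2-0.85\lambda$, and these indices contribute at most $K\cdot K^{-1.44}=o(1)$.

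For the other indices, the offsets $s-b_y$ are nonnegative and spaced $L$ apart. By (L3) and (4), the index with the smallest offset contributes at most $K^{-0.045}=o(1)$.

By (L4), each remaining index contributes at most $w(s-b_y)$, where $w(i)=\varphi_m(R-e(i))$ is nonincreasing. Bound $w(s-b_y)$ by the average of $w$ over the $L$ integers ending at $s-b_y$. These windows are disjoint, so the total is at most
$$\frac1L\sum_{0\le i<2^m}w(i)=\frac1L\sum_{a=0}^m\binom ma\varphi_m(R-a)=\frac{2^m}{L}\varphi_{2m}(R)\le\frac{1-\varepsilon}{1-\varepsilon/2}+o(1).$$
The second equality is Vandermonde's convolution. All error terms are uniform in $s$ and $r$, so (5) follows. $\square$

### A.3 Proof of Theorems 2.3(a), 2.4(ii), and 2.5

We first turn freeness into uniqueness for generic weights. The argument is an elementary form of the contact-locus method of Chiantini and Ciliberto (2006).

Let $J$ be a set of at most $K$ indices. For $y\in J$, let $H_y$ be either $\Omega_d$ or a half-cube $\{s_j=1\}$. In the second case we call $y$ *anchored*, and we require different anchored indices to use different coordinates. Let $U_y$ be the space of restrictions of $V(d,r)$ to $H_y$, and let $U=\prod_yU_y$. For $\eta\in U$, put
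$$u_y=\mathbb I_{H_y}e^{\eta_y},\qquad\Phi(\eta)=\sum_{y\in J}u_y.$$

**Lemma A.6.** Suppose that $d\ge r+2$ and that the $K$-tuple $(r+2,\dots,r+2)$ is $(d,r)$-free. For almost every $\eta$, the equality $\Phi(\eta')=\Phi(\eta)$ implies that $(u'_y)$ is a permutation of $(u_y)$. In particular, $u'_y=u_y$ for every anchored $y$.

**Proof.** Suppose not. By (F4), there is a smooth map $\psi$ on an open subset of $U$ with $\Phi\circ\psi=\Phi$, such that $\eta'=\psi(\eta)$ never gives a permutation of $(u_y)$.

We have $\mathbb I_{H_y}V(d,r+1)\subseteq V(d,r+2)$. By freeness and (F3), we may therefore shrink the open set so that
$$\sum_yu_yV(d,r+1)\quad\text{is a direct sum}.\tag{6}$$
The differential $d\Phi_\eta(f)=\sum_yu_yf_y$ is then injective. Denote its image by $\mathcal T(\eta)=\sum_yu_yV(d,r)$. The chain rule shows that $d\psi$ is invertible and that $\mathcal T(\psi(\eta))=\mathcal T(\eta)$. Shrinking again, we may assume that $\psi$ is a diffeomorphism onto its image.

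*Each $u'_z$ lies in the span of the $u_y$.* Add a small constant $\tau$ to $\eta'_z$, and pull the resulting curve back through $\psi$. This gives a curve $\eta(\tau)$, whose velocity at $\tau=0$ we call $f$. Rescaling $u'_z$ does not change $\mathcal T$, so $\mathcal T(\eta(\tau))$ is constant. Differentiating the relation $u_y(\tau)q\in\mathcal T(\eta)$ gives
$$u_yf_yq\in\mathcal T(\eta)\qquad\text{for all }y\in J,\ q\in V(d,r).\tag{7}$$

Suppose that $f_y$ has degree $a\ge1$ on $H_y$, which is a cube of dimension at least $r+1$. Choose a monomial of $f_y$ of degree $a$. Let $q$ be a product of $r+1-a$ free coordinates of $H_y$ outside that monomial. Then $f_yq$ has degree exactly $r+1$ on $H_y$, so (7) contradicts (6).

Hence every $f_y$ is a constant $\kappa_y$, and
$$u'_z=d\Phi_\eta(f)=\sum_y\kappa_yu_y.\tag{8}$$

*Only one $\kappa_y$ is nonzero.* The $u_y$ are linearly independent, so the $\kappa_y$ are smooth functions of $\eta$. Differentiate (8) in a direction $\zeta\in U$. The derivative of $u'_z$ is $u'_zq$ for some $q\in V(d,r)$. Therefore
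$$\sum_y\kappa_yu_yq=\sum_yu_y\big(\kappa_y\zeta_y+d\kappa_y(\zeta)\big).$$
By (6), $q-\zeta_y$ is constant on $H_y$ whenever $\kappa_y\ne0$. If this held for two indices $y\ne y'$, then $\zeta_y-\zeta_{y'}$ would be constant on $H_y\cap H_{y'}$ for every $\zeta$. That is impossible, because the intersection has $d-2\ge1$ or more free coordinates and $r\ge1$.

Thus each $u'_z$ is a multiple of some $u_y$. Since $\sum u'_z=\sum u_y$ and the $u_y$ are independent, the two families agree up to permutation. This is the required contradiction. An anchored component is recognized by its support. $\square$

The next lemma removes the genericity of the weights. The idea is that special weights impose at most $c$ constraints, and that fixing one coordinate suitably halves their number.

**Lemma A.7.** Let $k=\lfloor\log_2c\rfloor+1$ and $d=c-k$. Suppose that $d\ge r+2$ and that the $c$-tuple $(r+2,\dots,r+2)$ is $(d,r)$-free. Then almost every $\theta\in\Theta_r$ satisfies (1).

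**Proof.** Since $p_{\theta,Q}(\{y\})=Q(y)/Z_y(\theta)$, equal bag distributions force $Q$ and $Q'$ to have the same support.

Suppose that (1) fails on a set of positive measure. By (F4), there is an open set $O\subseteq\Theta_r$ on which counterexamples $Q,Q',\theta'$ depend smoothly on $\theta$, with a fixed common support $J$. For $y\in J$, put $H_y=\{s\in\Omega_c:s_y=1\}$ and
$$\eta_y=\theta_y+\ln\frac{Q(y)}{Z_y(\theta)},\qquad\eta'_y=\theta'_y+\ln\frac{Q'(y)}{Z_y(\theta')}.$$
Then $\Phi(\eta)=\Phi(\eta')$ on $\Omega_c$. Also $\eta\ne\eta'$, because $Q(y)=\sum_su_y(s)$.

Choose $\theta^0\in O$ and $y_0\in J$ for which $\eta_{y_0}-\eta'_{y_0}$ is nonzero and has the largest possible degree. Let $s^A$ be one of its monomials of that degree. Shrink $O$ around $\theta^0$ so that the coefficient of $s^A$ stays nonzero.

Choose a set $F$ of $k$ coordinates disjoint from $A\cup\{y_0\}$. Fixing the coordinates in $F$ does not change the coefficient of $s^A$. Hence, throughout $O$,
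$$\eta_{y_0}\ne\eta'_{y_0}\quad\text{on every subcube obtained by fixing }F.\tag{9}$$

For a subcube $C$, let $U_C$ be the space of restrictions of parameters to $C$, omitting the indices with $H_y\cap C=\emptyset$. Let $W_C\subseteq U_C$ be the image of the differential of $\theta\mapsto\eta|_C$ at $\theta^0$. Each $\eta_y$ differs from $\theta_y$ by a constant, so $W_C$ and the tuples of constants together span $U_C$. In particular, $\dim(U_C/W_C)\le c$.

Split $C$ into $C_0$ and $C_1$ according to the value of a free coordinate $s_j$. Let $N_b$ be the kernel of the surjective restriction map $U_C\to U_{C_b}$. Every tuple of constants $\kappa$ satisfies
$$\kappa=\kappa s_j+\kappa(1-s_j)\in N_0+N_1.$$
So the images of $N_0$ and $N_1$ span $U_C/W_C$, and one of them has at least half its dimension. For that value of $b$,
$$\dim(U_{C_b}/W_{C_b})=\dim\big(U_C/(W_C+N_b)\big)\le\tfrac12\dim(U_C/W_C).$$

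Apply this step to each coordinate of $F$ in turn. Since $c<2^k$, we reach a $d$-dimensional subcube $C$ with $W_C=U_C$. Thus $\theta\mapsto\eta|_C$ is a submersion at $\theta^0$, and its image contains an open subset of $U_C$. By (9), every point of that subset has a second decomposition that differs in the anchored component $y_0$. This contradicts Lemma A.6. $\square$

**Proof of Theorem 2.3(a).** The hypothesis says that $c\,\varphi_{c-1}(r)\le1-\varepsilon$. With $d$ as in Lemma A.7, (2) gives $c\,\varphi_d(r)\le1-\varepsilon/2$ for large $c$. In particular, $r<d/2$. Apply Proposition A.1(ii) with $K=c$, and then Lemma A.7. $\square$

**Proof of Theorem 2.4(ii).** The hypothesis forces $d>2r+4$. Apply Proposition A.1(i) and Lemma A.7. $\square$

**Proof of Theorem 2.5.** The hypothesis forces $r<d/2$. Absorb the weights into the constant terms. Then apply Proposition A.1(ii) and Lemma A.6 with every $H_y=\Omega_d$. The exceptional set is invariant under a common rescaling of the components, so it remains null after normalization. $\square$

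### A.4 Proof of Theorem 2.3(b)

Use the notation of Appendix A.3 on $\Omega_c$, with $J=\mathcal Y$ and $H_y=\{s_y=1\}$. Let $\mu(\eta)=(\sum_su_y(s))_y$ be the vector of component masses. We have $\dim U=N\ge2^c$, while $\Phi$ takes values in the functions on the $2^c-1$ nonempty bags. So $d\Phi$ always has a nonzero kernel.

Take a point $\eta$ where $d\Phi$ has maximal rank, and a kernel vector $f$ with some $f_y\ne0$. Add the same linear function $w$ to all components of $\eta$. This preserves the rank and the kernel, and it gives
$$d\mu_y(f)=\sum_se^{w(s)}u_y(s)f_y(s).$$
The functions $e^w$ span all functions on $\Omega_c$, so this is nonzero for some $w$. Hence $d(\Phi,\mu)$ has a larger maximal rank than $d\Phi$.

By (F3), at almost every $\eta$, the map $d\Phi$ has maximal rank and has a kernel vector $f$ with $d\mu(f)\ne0$. This property survives adding a constant $\kappa_y$ to each $\eta_y$, since we can replace $f_y$ by $e^{-\kappa_y}f_y$. So for almost every $\theta$, it holds at the point $\eta$ that represents $\theta$ together with the uniform label distribution.

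The rank is constant near this point. We may therefore extend $f$ to a smooth vector field in $\ker d\Phi$, whose flow $\Psi_\tau$ preserves $\Phi$. The vector $v=d\mu(f)$ is nonzero, and its entries sum to $\sum_sd\Phi(f)(s)=0$. So $\arg\max v$ and $\arg\min v$ are disjoint. For small $\tau>0$,
$$\arg\max\mu(\Psi_\tau\eta)\subseteq\arg\max v,\qquad\arg\max\mu(\Psi_{-\tau}\eta)\subseteq\arg\min v.$$
Comparing $\eta$ with $\Psi_\tau\eta$ shows that $\theta$ is not blindly reconstructible.

For the last assertion, take such a $\theta$ in $O$ and take $\tau$ small. The two inclusions persist when $\Psi_{-\tau}\eta$ is replaced by a nearby point $\eta^-$, and $\Psi_\tau\eta$ by $\eta^+=\Psi_{2\tau}\eta^-$. Since $\Psi_{2\tau}$ is a local diffeomorphism, the processes of both points lie in $O\setminus E$ for almost every such $\eta^-$. Dividing both families of components by their common total mass gives the required pair. $\square$

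### A.5 Proof of Theorem 2.4(i)

Let $t_{yj}>0$ be the odds of adding $j$ when the true label is $y$. Define the column vectors $v_{yj}=(1,t_{yj})^\top$ for $j\ne y$, and $v_{yy}=(0,1)^\top$. Put $a_y=p_{\theta,Q}(\{y\})$. Primes refer to a competing pair $(\theta',Q')$ with the same bag distribution, and hence the same $a_y$.

We have $Q(y)=a_y\prod_{j\ne y}(1+t_{yj})$. It therefore suffices to prove that $t'_{yj}=t_{yj}$ whenever $a_y>0$. We do so within an arbitrary set $Y_0$ of six labels, to which all indices below belong. On the bags contained in $Y_0$, the bag distribution is the tensor
$$\sum_{i\in Y_0}a_i\bigotimes_{j\in Y_0}v_{ij}.\tag{10}$$

Fix distinct $y,j,k$, and consider the five $2\times2$ matrices $A_i=v_{ij}v_{ik}^\top$ with $i\ne y$. Generically, any four of them are independent, since dependence would force the cross-ratios of their left and right factors to agree. So there is a relation $\sum_i\beta_iA_i=0$, unique up to scale, and all $\beta_i$ are nonzero. Put
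$$W_{jk}=\sum_{i\ne y}\beta_it_{iy}A_i.$$
As the $t_{iy}$ vary, $W_{jk}$ ranges over an open set of matrices, so it is generically invertible. It involves none of the parameters $t_{yl}$.

Let $G=\{y,j,k\}$ and $v_i^G=\bigotimes_{l\in G}v_{il}$. Suppose that a combination of the six vectors $v_i^G$ vanishes on the slice $s_y=0$. Then its coefficients for $i\ne y$ are $\nu\beta_i$ for some $\nu$. If $\sigma$ is its coefficient for $i=y$, its slice $s_y=1$ is
$$\sigma\,v_{yj}v_{yk}^\top+\nu W_{jk}.\tag{11}$$
Since $W_{jk}$ has rank two, (11) vanishes only if $\sigma=\nu=0$. So, generically, the six vectors $v_i^G$ are independent for every triple $G$.

View (10) as a matrix with rows indexed by the coordinates in $G$ and columns by those in $Y_0\setminus G$. Its rank equals the number of nonzero $a_i$. The competing decomposition has the same number of terms, so its row-index factors lie in the column space. For $a_y>0$, it follows that $v'_{yj}(v'_{yk})^\top$ has the form (11). Multiplying on the right by $z_k=(-t_{yk},1)^\top$ gives
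$$(t'_{yk}-t_{yk})\,v'_{yj}=\nu W_{jk}z_k.$$

Suppose that $t'_{yk}\ne t_{yk}$. Then $v'_{yj}$ is parallel to $W_{jk}z_k$ for every $j\ne y,k$. That vector does not involve $t_{yj}$, so generically it is not parallel to $v_{yj}$. Hence $t'_{yl}\ne t_{yl}$ for every $l\ne y$.

Applying the same conclusion to $l$, we find that $W_{jk}z_k$ and $W_{jl}z_l$ are parallel for distinct $j,k,l\ne y$. This fails generically, because the direction of the first vector varies with $t_{yk}$ and that of the second does not. So $t'_{yk}=t_{yk}$.

We used finitely many genericity conditions, and all of them concern $\theta$ alone. $\square$

### A.6 Proof of Theorems 3.1 and 3.2

We use the following result.

**Lemma A.8** (Balsubramani et al., 2019, Theorem 8). Let $\mathcal A$ and $\mathcal B$ be families of events of VC dimension at most 1. Let $P_n$ be the empirical measure of $n$ i.i.d. samples, and let $k_0$ be as in Algorithm 1. With probability at least $1-\delta$,
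$$|P(A|B)-P_n(A|B)|\le\sqrt{\frac{k_0}{nP_n(B)}}\qquad\text{for all }A\in\mathcal A,\ B\in\mathcal B.$$

**Proof of Theorem 3.2.** Fix an $x$ at which the assumptions hold, and call its most probable labels *optimal*. We may assume that some label is not optimal.

Every optimal label $i$ has $\rho_i(p_x)=0$. For any other label $j$, compactness and blind reconstructibility give $\rho_j(p_x)>0$. Hence $0<\gamma\le1$, where $\gamma=\gamma(x)$. By the Lebesgue–Besicovitch differentiation theorem, almost every $x$ has a stable ball of positive mass. So $\mathrm{adv}(x)>0$ almost everywhere.

Apply Lemma A.8 to the events that specify the bag and to the balls centered at $x$. Both families have VC dimension at most 1. Assume that its conclusion holds. For a stable ball with $k$ examples, put $\Delta=\sqrt{k_0/k}$. The Lipschitz property gives
$$\rho_j(\hat p)-\rho_i(\hat p)\ge\gamma/2-2\Delta\qquad\text{for $i$ optimal and $j$ not optimal}.\tag{12}$$

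While the algorithm visits stable balls, $\hat s$ keeps an optimal label. Indeed, if an optimal label attains the minimum over $\hat s$, then it survives. Otherwise, (12) shows that no optimal label is removed.

Choose a stable ball $B$ with $P(B)>\mathrm{adv}(x)/(2\gamma^2)$. Then $nP(B)>128k_0/\gamma^2$. By Chernoff's bound, $B$ contains more than $64k_0/\gamma^2$ examples, except with probability at most $e^{-16k_0}\le\delta$.

The algorithm visits a stable ball that contains exactly these examples. There $\Delta<\gamma/8$, so the right side of (12) exceeds $2\Delta$, and every label that is not optimal is removed. Later steps never empty $\hat s$, so the output is optimal. $\square$

**Proof of Theorem 3.1.** With $\delta=n^{-2}$ we have $k_0=O(\log n)$. For almost every $x$, Theorem 3.2 therefore applies to all large $n$, with summable failure probabilities. By the Borel–Cantelli lemma, $h_n(x)$ is almost surely optimal for all large $n$. By Fubini's theorem, almost every training sequence has this property at almost every $x$. Dominated convergence then gives $\mathcal R(h_n)\to\mathcal R^*$. $\square$
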